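\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\hS}{\hat S}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On the Necessity of Expected Separable Overapproximation\\ in Parallel Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tappenden, Tak\'a\v{c} and Richt\'arik \cite{TTR} bound the complexity of the parallel coordinate descent method (PCDM) when its stepsizes come from an expected separable overapproximation (ESO). We determine how much longer fixed stepsizes can be, if for every separable convex regularizer the expected error is to stay bounded in terms of the initial error and distance. The worst-case factor is exactly $4$ for doubly uniform samplings. For uniform samplings of at most $\tau$ coordinates, in unrestricted dimension, it is $\Theta(\sqrt\tau)$ for convex quadratics and $\Theta(\tau)$ for smooth convex functions. The lower bounds rest on a new convergence theorem that needs neither an ESO nor monotonicity in expectation. In particular, we give a problem and a sampling on which, at high accuracy, PCDM is $\Omega(\tau)$ times faster than it is with any ESO stepsizes.
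\end{abstract}

\section{Introduction}

A coordinate descent method that updates many coordinates at once must allow for interference between the updates, and it does so by shortening its steps. The amount of shortening decides whether parallelism pays. If $\tau$ processors force steps that are $\tau$ times shorter, nothing is gained.

We study this issue for the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\; F(x)=f(x)+\Psi(x),
\end{equation}
where $f$ is smooth and convex and $\Psi$ is separable and convex. The parallel coordinate descent method (PCDM) of Richt\'arik and Tak\'a\v{c} \cite{RT} draws a random set $\hS$ of coordinates and takes a proximal step of length $1/v_i$ in each $i\in\hS$. Tappenden, Tak\'a\v{c} and Richt\'arik \cite[Theorem 3]{TTR} proved that
\begin{equation}\label{eq:TTR}
\Exp[F(x^k)-F^*]\le \frac{1}{1+\alpha k}\Big(\frac12\|x^0-x^*\|_v^2+F(x^0)-F^*\Big)
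\end{equation}
for every $\Psi$ and every uniform sampling, where $\alpha=\Prob(i\in\hS)$. They also showed that $F$ decreases in expectation. Their one hypothesis on $v$ is that it is the parameter of an expected separable overapproximation (ESO) of $f$.

A smaller ESO parameter gives a better bound, and the appendix of \cite{TTR} compares several candidates. We ask what remains once the best ESO has been found. Can a bound like \eqref{eq:TTR} hold, still for every $\Psi$, with a vector $v$ far below all ESO parameters? The answer depends on which class of samplings from \cite{TTR} is used, and on whether $f$ is quadratic.

\subsection{Brief literature review}

The ESO originates in \cite{RT}, and the proof of \eqref{eq:TTR} builds on the serial analysis of Lu and Xiao \cite{LX}. ESO parameters are derived in \cite{FR,RT,RTd,TTR}. Qu and Richt\'arik \cite{QR} treat arbitrary samplings through a matrix inequality, which is exact for quadratics.

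The closest earlier result is due to Salzo and Villa \cite{SV}. They show that ESO stepsizes may be multiplied by any number below $2$ without losing the $O(1/k)$ rate or monotonicity in expectation. We know of no earlier guarantee for PCDM with fixed steps and general $\Psi$ that goes beyond this factor, and of no converse that covers all uniform samplings. Serial stepsizes are analyzed in \cite{BKBG} when few coordinates are updated, and they diverge in an experiment in \cite{TTR}. Limits on the parallelism of asynchronous methods are proved in \cite{CCT}.

Two other lines of work supply tools. Mean-square linear stability of stochastic gradient descent was characterized by Ma and Ying \cite{MY} and by Mulayoff and Michaeli \cite{MM}. Our Lemma~\ref{lem:lin} applies their argument to every subset of the coordinates. Our Lyapunov function involves the difference between $F$ and its forward-backward envelope \cite{PB}, which is a regularized gap function in the sense of Fukushima \cite{Fu}. Latafat, Themelis and Patrinos \cite{LTP} use the envelope as a Lyapunov function for block methods with separable $f$ and nonseparable $\Psi$. In our analysis the envelope enters with the opposite sign.

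\subsection{Summary of contributions}

Call $v$ \emph{stable} if, for every $\Psi$, the expected error of PCDM stays below a constant multiple of the bracket in \eqref{eq:TTR}. No decay is required. The \emph{gap} of $v$ is the least $\beta$ such that $\beta v$ is an ESO parameter.

\begin{enumerate}
\item \textbf{Convergence without an ESO.} We prove sublinear and, under strong convexity, linear rates from a weaker inequality that we call a relaxed ESO (Theorem~\ref{thm:rate}). Both rates of \cite[Theorem 3]{TTR} are special cases.

\item \textbf{For doubly uniform samplings an ESO is necessary up to a factor of $4$.} This holds for every smooth convex $f$. The constant is sharp, so the factor $2$ of \cite{SV} is not the limit even for $\tau$-nice samplings.

\item \textbf{For uniform samplings the gap is unbounded, and we find its order.} See Table~\ref{tab}. In the least squares example, the serial stepsizes converge for every $\Psi$.

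\item \textbf{The gap costs iterations.} On two explicit problems with a ridge penalty, every ESO parameter is slower than ours by a factor of $\Omega(\sqrt\tau)$ and $\Omega(\tau)$, respectively. The comparison uses the same sampling, worst-case starting points and high accuracy (Theorem~\ref{thm:slow}).
\end{enumerate}

\begin{table}[h!]\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|c|c|}
\hline
Sampling & $f$ & Upper bound & Example & Theorem\\
\hline
doubly uniform & smooth convex & $4$ & $4-\epsilon$ & \ref{thm:gap}(i)\\
uniform, $|\hS|\le\tau$ & convex quadratic & $2+2\sqrt{\tau-1}$ & $\sqrt\tau/2$ & \ref{thm:gap}(ii)\\
uniform, $|\hS|\le\tau$ & smooth convex & $2\tau$ & $\tau/750$ & \ref{thm:gap}(iii)\\
\hline
\end{tabular}
\caption{The largest gap of a stable parameter. The second example has $\tau$ a power of $4$ and $n=\tau^2$. The third has $\tau$ a power of $2$ and $n=\tau^5$.}
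\label{tab}
\end{table}

\subsection{Paper outline}

Section~\ref{sec:not} fixes notation. Section~\ref{sec:pcdm} recalls the method and states the two main theorems. The convergence rates are proved in Section~\ref{sec:rate} and the upper bounds on the gap in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the examples and the iteration lower bound. Section~\ref{sec:disc} compares the results with earlier ones and describes their scope.

\section{Notation and assumptions}\label{sec:not}

Every block in this paper is a single coordinate. We write $U_i$ for the $i$th unit vector, $\one$ for the vector of ones, and $J=\one\one^T/n$. The entrywise product of matrices is denoted by $\circ$. For $S\subseteq\{1,\dots,n\}$ let $h_{[S]}=\sum_{i\in S}h_iU_i$.

\paragraph{Norms.} The Euclidean norm is $\|\cdot\|$. For $v\in\R^n_{++}$ we put $\|x\|_v^2=\sum_iv_ix_i^2$ and $(\|y\|_v^*)^2=\sum_iy_i^2/v_i$. The numbers $\mu_f,\mu_\Psi\ge0$ are strong convexity parameters of $f$ and $\Psi$ in $\|\cdot\|_v$.

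\begin{assumption}
Throughout, $f:\R^n\to\R$ is convex and has a Lipschitz gradient. A \emph{regularizer} is a function $\Psi(x)=\sum_i\Psi_i(x_i)$, with each $\Psi_i$ proper, closed and convex, for which \eqref{eq:P} has a minimizer $x^*$. We write $F^*=F(x^*)$.
\end{assumption}

\paragraph{Increments.} We use the abbreviations
\[
D(x,d)=f(x+d)-f(x)-\ip{\nabla f(x)}{d},\qquad G(x,d)=\nabla f(x+d)-\nabla f(x).
\]
Let $\sigma$ be the least number in $[1,\infty)$ such that $\|G(x,d)\|_v^*\le\sigma\|d\|_v$ for all $x,d$.

\section{Parallel coordinate descent method}\label{sec:pcdm}

For a fixed $v\in\R^n_{++}$ define
\[
\mathcal H(x,h)=f(x)+\ip{\nabla f(x)}{h}+\tfrac12\|h\|_v^2+\Psi(x+h),\qquad h(x)=\arg\min_h\mathcal H(x,h).
\]
The minimization separates, so each entry of $h(x)$ can be computed on its own.

\begin{algorithm}[H]
\caption{PCDM with parameter $v$ \cite{RT}}
\begin{algorithmic}[1]
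\State \textbf{input:} $x^0\in\dom\Psi$
\For{$k=0,1,2,\dots$}
\State draw an independent copy $S_k$ of $\hS$
\State $x^{k+1}\gets x^k+h(x^k)_{[S_k]}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Step 3: Sampling}

All samplings below are \emph{uniform}, meaning that $\Prob(i\in\hS)=\alpha>0$ for every $i$. A sampling is \emph{doubly uniform} if the probability of a set depends only on its size. It is \emph{$\tau$-nice} if in addition $|\hS|=\tau$ surely. Let $Q_{ij}=\Prob(i,j\in\hS)/\alpha$. Then every matrix $Z$ satisfies
\begin{equation}\label{eq:Q}
\Exp\big[h_{[\hS]}^TZh_{[\hS]}\big]=\alpha\,h^T(Q\circ Z)h .
\end{equation}

\subsection{Step 4: Choosing the step-length}

\begin{definition}[ESO and relaxed ESO]
The vector $v$ is an \emph{ESO parameter} for $(f,\hS)$ \cite{RT} if
\begin{equation}\label{eq:ESO}
\Exp\big[D(x,h_{[\hS]})\big]\le\frac\alpha2\|h\|_v^2\qquad\text{for all }x,h .
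\end{equation}
It satisfies a \emph{relaxed ESO} with constants $\lambda\ge0$ and $\kappa\in(0,1]$ if, for all $x,h$,
\begin{equation}\label{eq:RESO}
\Exp\Big[D(x,h_{[\hS]})+\frac\lambda2\big(\|G(x,h_{[\hS]})\|_v^*\big)^2-\lambda\ip{G(x,h_{[\hS]})}{h}\Big]\le\frac{\alpha(2-\kappa)}2\|h\|_v^2 .
\end{equation}
\end{definition}

The ESO is the case $\lambda=0$, $\kappa=1$. For $\lambda>0$, the inner product in \eqref{eq:RESO} allows \eqref{eq:ESO} to fail in directions $h$ of high curvature. If $f$ is quadratic with Hessian $H$, then by \eqref{eq:Q} the ESO reads $Q\circ H\preceq\Diag(v)$, as in \cite{QR}. The relaxed ESO for $v=\one$ then reads
\begin{equation}\label{eq:LMI}
Q\circ(H+\lambda H^2)\preceq(2-\kappa)I+2\lambda H .
\end{equation}

\begin{definition}[Stability and gap]
The vector $v$ is \emph{stable} for $(f,\hS)$ if, for every regularizer $\Psi$ and every minimizer $x^*$, there is a finite $C$ such that PCDM with parameter $v$ satisfies
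\begin{equation}\label{eq:stable}
\Exp[F(x^k)-F^*]\le C\big(\|x^0-x^*\|_v^2+F(x^0)-F^*\big)\qquad\text{for all }k\ge0,\ x^0\in\dom\Psi .
\end{equation}
The \emph{gap} of $v$ is $\beta(v)=\inf\{\beta>0:\beta v\text{ is an ESO parameter for }(f,\hS)\}$.
\end{definition}

The substitution $x_i\mapsto\sqrt{v_i}\,x_i$ preserves the algorithm and both definitions. We therefore take $v=\one$ in the proofs of Sections~\ref{sec:rate} and~\ref{sec:upper}.

\subsection{Main results}

The first theorem measures how far stability is from the hypothesis of \cite{TTR}.

\begin{theorem}\label{thm:gap}
Let $\hS$ be a uniform sampling and let $v$ be stable for $(f,\hS)$.
\begin{itemize}
\item[(i)] If $\hS$ is doubly uniform, then $\beta(v)\le4$. For each $\epsilon>0$ there is an example with $f$ quadratic, $\hS$ a $\tau$-nice sampling for some $\tau$, and $\beta(v)\ge4-\epsilon$.
\item[(ii)] If $|\hS|\le\tau$ surely and $f$ is quadratic, then $\beta(v)\le2+2\sqrt{\tau-1}$. For each $\tau=4,16,64,\dots$ there is such an example with $n=\tau^2$ and $\beta(v)\ge\sqrt\tau/2$.
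\item[(iii)] If $|\hS|\le\tau$ surely, then $\beta(v)\le2\tau$. For each $\tau=2,4,8,\dots$ there is such an example with $n=\tau^5$ and $\beta(v)\ge\tau/750$.
\end{itemize}
In all three examples $|\hS|=\tau$ surely and $v$ satisfies a relaxed ESO.
\end{theorem}

The second theorem shows that a relaxed ESO gives stability together with a rate. For $x\in\dom\Psi$ put
\[
\Delta(x)=F(x)-\mathcal H(x,h(x))\ge0,\qquad W(x)=F(x)-F^*+\lambda\Delta(x).
\]

\begin{theorem}\label{thm:rate}
Let $\hS$ be uniform, let $v$ satisfy \eqref{eq:RESO}, and set $c=(1+\lambda)/\kappa$. Then for every regularizer and every $k\ge0$:
\begin{itemize}
\item[(i)] the iterates of PCDM satisfy
\[
\Exp[F(x^k)-F^*]\le\frac1{c+\alpha k}\Big(\frac12\|x^0-x^*\|_v^2+cW(x^0)\Big);
\]
\item[(ii)] if $\mu=\mu_f+\mu_\Psi>0$ and $\gamma=\min\big\{\frac{2\mu}{1+\mu_\Psi+c\mu},\frac1c\big\}$, then
\[
\Exp[F(x^k)-F^*]\le(1-\alpha\gamma)^k\Big(\frac{1+\mu_\Psi}2\|x^0-x^*\|_v^2+cW(x^0)\Big).
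\]
\end{itemize}
Moreover $W(x^0)\le(1+\lambda\sigma)(F(x^0)-F^*)$, so $v$ is stable.
\end{theorem}

\section{Proof of the convergence rates}\label{sec:rate}

\subsection{Main technical lemma}

Under a relaxed ESO, $F$ may increase in expectation. The next lemma shows that $W$ does not.

\begin{lemma}\label{lem:step}
Assume \eqref{eq:RESO}. If $x\in\dom\Psi$ and $x^+=x+h(x)_{[\hS]}$, then
\begin{equation}\label{eq:W}
\Exp[W(x^+)]\le W(x)-\alpha\kappa\Delta(x).
\end{equation}
\end{lemma}

\begin{proof}
Write $g=\nabla f(x)$, $h=h(x)$, $p=x+h$ and $G=G(x,h_{[\hS]})$. Optimality of $h$ gives $s:=-g-h\in\partial\Psi(p)$. Hence
\[
b_i:=\Psi_i(x_i)-\Psi_i(p_i)+s_ih_i\ge0 .
\]
Substituting these numbers into the definitions of $\Delta$ and $F$ yields
\begin{equation}\label{eq:ident}
\Delta(x)=\frac12\|h\|^2+\sum_ib_i,\qquad
F(x^+)=F(x)+D(x,h_{[\hS]})-\sum_{i\in\hS}(h_i^2+b_i).
\end{equation}
To bound $\Delta(x^+)$ we reuse the subgradient $s$:
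\begin{align*}
\Delta(x^+)&=\max_d\Big\{\Psi(x^+)-\Psi(x^++d)-\ip{g+G}{d}-\tfrac12\|d\|^2\Big\}\\
&\le\Psi(x^+)-\Psi(p)-\ip{s}{x^+-p}+\max_d\Big\{\ip{h-G}{d}-\tfrac12\|d\|^2\Big\}\\
&=\sum_{i\notin\hS}b_i+\tfrac12\|h-G\|^2
\;\le\;\Delta(x)+\tfrac12\|G\|^2-\ip Gh .
\end{align*}
Add $\lambda$ times this bound to the second identity in \eqref{eq:ident} and take expectations. By \eqref{eq:RESO},
\[
\Exp[W(x^+)]-W(x)\le\alpha\Big(1-\frac\kappa2\Big)\|h\|^2-\alpha\Big(\|h\|^2+\sum_ib_i\Big)\le-\alpha\kappa\Delta(x).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:mono}
We have $\Exp[F(x^+)]\le F(x)$ for all regularizers and all $x\in\dom\Psi$ if and only if $2v$ is an ESO parameter. Sufficiency follows from \eqref{eq:ident}. For necessity, take any $x,h$ and let $\Psi_i$ be linear with slope $-g_i-h_i$ on a compact interval containing $x_i$ and $x_i+h_i$, and infinite outside it. Then $h(x)=h$ and every $b_i$ vanishes.
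\end{remark}

\subsection{Proof of Theorem~\ref{thm:rate}}

We follow \cite{LX,TTR}, with $W$ in place of $F-F^*$. Let $r=\|x-x^*\|$, $\xi=F(x)-F^*$, $h=h(x)$ and $\mu=\mu_f+\mu_\Psi$. The function $\mathcal H(x,\cdot)$ is $(1+\mu_\Psi)$-strongly convex with minimizer $h$, so
\[
F(x)-\Delta(x)+\tfrac{1+\mu_\Psi}2\|x+h-x^*\|^2\le\mathcal H(x,x^*-x)\le F^*+\tfrac{1-\mu_f}2r^2 .
\]
Uniformity gives $\Exp\|x^+-x^*\|^2=(1-\alpha)r^2+\alpha\|x+h-x^*\|^2$. Therefore
\[
\tfrac{1+\mu_\Psi}2\,\Exp\|x^+-x^*\|^2\le\tfrac{1+\mu_\Psi}2r^2-\alpha\big(\tfrac\mu2r^2+\xi-\Delta(x)\big).
\]
Put $\Phi(x)=\frac{1+\mu_\Psi}2r^2+cW(x)$. Adding $c$ times \eqref{eq:W} and using $c\kappa=1+\lambda$, we obtain
\begin{equation}\label{eq:Phi}
\Exp[\Phi(x^+)]\le\Phi(x)-\alpha\big(\tfrac\mu2r^2+W(x)\big).
\end{equation}

For (i), take $\mu_f=\mu_\Psi=0$ and sum \eqref{eq:Phi} along the iterates. The sequence $\Exp[W(x^j)]$ is nonincreasing by \eqref{eq:W}, so $(c+\alpha k)\Exp[W(x^k)]\le\Phi(x^0)$. Since $W\ge F-F^*$, this proves (i).

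For (ii), use $W\ge\xi\ge\frac\mu2r^2$ and $\gamma c\le1$ to get
\[
\tfrac\mu2r^2+W(x)\ge(2-\gamma c)\tfrac\mu2r^2+\gamma cW(x)\ge\gamma\Phi(x).
\]
Thus \eqref{eq:Phi} gives $\Exp[\Phi(x^k)]\le(1-\alpha\gamma)^k\Phi(x^0)$. Since $c\ge1$, we have $\Phi\ge F-F^*$, and (ii) follows.

Finally, let $t=1/\sigma\le1$. Smoothness of $f$ and convexity of $\Psi$ give
\[
F^*\le F(x+th)\le F(x)+t\big(\ip{\nabla f(x)}h+\Psi(x+h)-\Psi(x)\big)+\tfrac{\sigma t^2}2\|h\|^2=F(x)-t\Delta(x).
\]
Hence $\Delta(x)\le\sigma\xi$, which is the last claim. \qed

\section{Upper bounds on the gap}\label{sec:upper}

\subsection{Local consequences of stability}

A regularizer can move the minimizer to any point and can freeze any set of coordinates. Stability therefore constrains every principal submatrix of every Hessian of $f$. The two inequalities below are analogues of the two necessary conditions for stochastic gradient descent in \cite{MM}.

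\begin{lemma}\label{lem:lin}
Let $v=\one$ be stable, and let $\nabla f$ be differentiable at $\bar x$ with derivative $H$. Then for every $T\subseteq\{1,\dots,n\}$,
\begin{equation}\label{eq:frob}
\sum_{i,j\in T}Q_{ij}H_{ij}^2\le2\sum_{i\in T}H_{ii}.
\end{equation}
If $u$ is a unit eigenvector of $H$ for the eigenvalue $\lambda_{\max}(H)$, then
\begin{equation}\label{eq:top}
\lambda_{\max}(H)\;\Exp\big[\|u_{[\hS]}\|^4\big]\le2\alpha .
\end{equation}
\end{lemma}

\begin{proof}
For $i\in T$ let $\Psi_i(t)=-\nabla_if(\bar x)\,t$. For $i\notin T$ let $\Psi_i$ be the indicator function of $\{\bar x_i\}$. Then $\bar x$ minimizes $F$. Let $H_T$ be the principal submatrix of $H$ on $T$. Let $M_k$ be the diagonal $0/1$ matrix on $\R^T$ that selects $S_k\cap T$.

Start PCDM at $\bar x+\epsilon y^0$ with $y^0\in\R^T$, and let $\epsilon\to0$. For fixed $k$ and each of the finitely many values of $(S_0,\dots,S_{k-1})$, induction gives
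\[
\frac{x^k-\bar x}\epsilon\to y^k,\qquad\frac{F(x^k)-F^*}{\epsilon^2}\to\frac12\big\|H_T^{1/2}y^k\big\|^2,\qquad\text{where } y^{j+1}=(I-M_jH_T)y^j .
\]
The vectors $z^k=H_T^{1/2}y^k$ obey $z^{k+1}=(I-A_k)z^k$ with $A_k=H_T^{1/2}M_kH_T^{1/2}$. The constant in \eqref{eq:stable} does not depend on $\epsilon$ or $k$. So this recursion has $\sup_k\Exp\|z^k\|^2<\infty$ whenever $z^0$ lies in the range of $H_T$. It fixes the kernel of $H_T$, so the same holds for every $z^0$.

Write $A=A_0$. The operator $\mathcal T(X)=\Exp[(I-A)X(I-A)]$ on symmetric matrices is self-adjoint for the trace inner product. It satisfies $\mathcal T^k(z^0(z^0)^T)=\Exp[z^k(z^k)^T]$. Its orbits are thus bounded on a spanning set, and its eigenvalues lie in $[-1,1]$. Hence $\tr(X\mathcal T(X))\le\tr(X^2)$, that is,
\[
\Exp[\tr(AXAX)]\le2\,\Exp[\tr(AX^2)]\qquad\text{for all symmetric }X .
\]
The choice $X=I$ gives \eqref{eq:frob}. For \eqref{eq:top}, take $T=\{1,\dots,n\}$ and $X=uu^T$, and note that $u^TAu=\lambda_{\max}(H)\|u_{[S_0]}\|^2$.
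\end{proof}

The Lipschitz map $\nabla f$ is differentiable almost everywhere, and the Hessians of a mollification of $f$ are averages of Hessians of $f$. So if $d^THd\le K$ at almost every point, then $D(x,d)\le K/2$ for all $x$. Taking $T=\{i\}$ in \eqref{eq:frob} gives $H_{ii}\le2$, and therefore
\begin{equation}\label{eq:coord}
D(x,tU_i)\le t^2\qquad\text{for all }x,t,i .
\end{equation}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:gap}}

\paragraph{Part (i).} Given $|\hS|=t$, the sampling is $t$-nice and $\|u_{[\hS]}\|^2$ has mean $t/n$. By \eqref{eq:top} and Jensen's inequality, $\lambda_{\max}(H)\le2\alpha n^2/\Exp[|\hS|^2]$ almost everywhere. Thus
\begin{equation}\label{eq:glob}
D(x,d)\le\frac{\alpha n^2}{\Exp[|\hS|^2]}\|d\|^2\qquad\text{for all }x,d .
\end{equation}

We next pass to sampling with replacement, by Hoeffding's comparison \cite{Ho}. Draw $i_1,\dots,i_t$ independently and uniformly, and let $S$ be uniform among the $t$-sets that contain them. By symmetry $S$ is $t$-nice, and given $S$ each $i_r$ is uniform on $S$. So $Y=\sum_rh_{i_r}U_{i_r}$ satisfies $\Exp[Y\mid S]=h_{[S]}$, and $\Exp[f(x+h_{[S]})]\le\Exp[f(x+Y)]$.

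For one uniform index $i$ and any $y$, \eqref{eq:coord} and convexity give
\[
\Exp[f(y+h_iU_i)]\le f(y)+\tfrac1n\ip{\nabla f(y)}h+\tfrac1n\|h\|^2\le f(y+\tfrac1nh)+\tfrac1n\|h\|^2 .
\]
Applying this to the $t$ summands of $Y$ in turn, we get $\Exp[f(x+h_{[S]})]\le f(x+\frac tnh)+\frac tn\|h\|^2$. Now average over $t=|\hS|$ and use \eqref{eq:glob}:
\[
\Exp[D(x,h_{[\hS]})]\le\Exp\big[D(x,\tfrac{|\hS|}nh)\big]+\alpha\|h\|^2\le2\alpha\|h\|^2 .
\]
This is \eqref{eq:ESO} with parameter $4v$.

\paragraph{Part (ii).} We use a weighted form of the eigenvalue bound for graphs with an orientation of small out-degree (see \cite{Ha}). Moving the diagonal terms of \eqref{eq:frob} to the right gives
\[
\sum_{i\in T}\ \sum_{j\in T\setminus\{i\}}Q_{ij}H_{ij}^2\le\sum_{i\in T}H_{ii}(2-H_{ii})\le|T| .
\]
So every nonempty $T$ contains an index whose inner sum is at most $1$. Removing such indices one at a time, we can number the coordinates so that $\sum_{j>i}Q_{ij}H_{ij}^2\le1$ for every $i$. Also $\sum_{i\ne j}Q_{ij}=\Exp[|\hS|-1\mid j\in\hS]\le\tau-1$ for every $j$. By the Cauchy--Schwarz inequality,
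\[
h^T(Q\circ H)h\le2\|h\|^2+2\Big(\sum_{i<j}Q_{ij}H_{ij}^2h_i^2\Big)^{1/2}\Big(\sum_{i<j}Q_{ij}h_j^2\Big)^{1/2}\le\big(2+2\sqrt{\tau-1}\big)\|h\|^2 .
\]

\paragraph{Part (iii).} For $1\le|S|\le\tau$, convexity and \eqref{eq:coord} give
\[
D(x,h_{[S]})\le\frac1{|S|}\sum_{i\in S}D(x,|S|h_iU_i)\le\tau\|h_{[S]}\|^2 .
\]
Taking expectations yields \eqref{eq:ESO} with parameter $2\tau v$. \qed

\section{Lower bounds on the gap}\label{sec:lower}

In each case we verify a relaxed ESO, so that $v$ is stable by Theorem~\ref{thm:rate}. We then bound the ESO parameters from below. For $u\in\R^n_{++}$ we write $m(u)=\frac1n\sum_i1/u_i$ for the average stepsize.

\subsection{Case 1: Nice samplings}

Fix $a\in(1,2)$ and an integer $p\ge6/(2-a)$. Let $n=p\tau$, let $\hS$ be $\tau$-nice, and let $v=\one$. Take $f(x)=\frac12x^THx$ with $H=aI+a(p-1)J$. This matrix has eigenvalue $ap$ on $\one$ and eigenvalue $a$ on $\one^\perp$.

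If all diagonal entries of a matrix $Z$ equal $z$, then $Q\circ Z=(1-\theta)zI+\theta Z$, where $\theta=\frac{\tau-1}{n-1}$. Let $\tau\to\infty$. Then $\theta\to1/p$, and the diagonal entries of $H+H^2$ tend to $a(1+a)$. The eigenvalues of $Q\circ(H+H^2)$ on $\one^\perp$ and on $\one$ therefore tend to the left sides of
\[
a(1+a)<2(1+a)\qquad\text{and}\qquad(1-\tfrac1p)a(1+a)+a(1+ap)<2(1+ap).
\]
The second inequality holds because $a(1+a)<6\le(2-a)(1+ap)$. So for large $\tau$, \eqref{eq:LMI} holds with $\lambda=1$ and some $\kappa\in(0,1]$.

On the other hand, $\beta(v)=\lambda_{\max}(Q\circ H)\to(2-\frac1p)a$. This limit approaches $4$ as $a\to2$, which completes the proof of Theorem~\ref{thm:gap}(i).

\subsection{Case 2: Least squares}

In the next example an image is fitted to its sums along lines in a limited number of directions. Each iteration updates the pixels on one of these lines.

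\begin{example}\label{ex:ls}
Let $\tau\ge4$ be a power of $4$. Index the $n=\tau^2$ coordinates by the points of the affine plane over the field $\mathbb F_\tau$. Choose $p=2\sqrt\tau$ of the $\tau+1$ directions. Let $B$ be the line--point incidence matrix of the $p\tau$ lines in these directions, and let $\hS$ be a uniformly random one of these lines. Put
\[
f(x)=\frac1{2p}\|Bx\|^2,\qquad v=\one .
\]
\end{example}

Here $\alpha=1/\tau$, and the Hessian $H=B^TB/p$ equals $Q$. Its diagonal entries are $1$, so $v$ gives exactly the stepsizes of serial coordinate descent.

\begin{lemma}\label{lem:ls}
In Example~\ref{ex:ls}, $v$ satisfies a relaxed ESO with $\lambda=\tau^{-1/2}$ and $\kappa=1/2$, and $\sigma=\tau$. Every ESO parameter $u$ has $m(u)\le2/\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $E_1,\dots,E_p$ be the orthogonal projectors that average along the lines of each chosen direction. Two nonparallel lines meet exactly once, so $E_rE_s=J$ for $r\ne s$. Hence $\Pi=\sum_r(E_r-J)$ is an orthogonal projector with $\Pi J=0$. With $a=\tau/p=\sqrt\tau/2$ we obtain
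\[
H=a\sum_rE_r=\tau J+a\Pi,\qquad H^2=aH+\tau(\tau-a)J .
\]
In particular $\sigma=\tau$. The off-diagonal entries of $H$ are $0$ or $1/p$, so
\[
Q\circ H=(1-\tfrac1p)I+\tfrac1pH .
\]
Since $Q\circ J=H/\tau^2$ and $a/p=1/4$, it follows that $Q\circ H^2\preceq aI+\frac54H$. Now $1/p=\lambda/2$ and $\lambda a=1/2$. Therefore
\[
Q\circ(H+\lambda H^2)\preceq\tfrac32I+\tfrac74\lambda H ,
\]
which implies \eqref{eq:LMI} with $\kappa=1/2$.

An ESO parameter $u$ satisfies $\Diag(u)\succeq Q\circ H\succeq H/p\succeq aJ$. Evaluating both sides at $h_i=1/u_i$ gives $n\,m(u)\ge a\,n\,m(u)^2$, so $m(u)\le1/a$.
\end{proof}

Taking $u=\beta v$ gives $\beta(v)\ge\sqrt\tau/2$, which completes the proof of Theorem~\ref{thm:gap}(ii).

\subsection{Case 3: Smooth convex functions}

To exceed order $\sqrt\tau$ we need a function that is not quadratic. We smooth the maximum of the line sums of $x$ in the manner of Nesterov \cite{Ne}; see \cite{FRs} for ESOs of such functions. The usual entropy smoothing would lose a factor $\log\tau$ in our argument. We avoid this with a prox-function that exploits the fact that two lines share at most one point.

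\begin{example}\label{ex:cvx}
Let $\tau\ge2$ be a power of $2$. Index the $n=\tau^5$ coordinates by the points of $\mathbb F_\tau^5$. Let $B$ be the line--point incidence matrix of all affine lines, and let $\hS$ be a uniformly random line. Let $\Sigma$ be the simplex of probability vectors $w=(w_\ell)$ on the lines.

An \emph{assignment} $\pi$ picks a point $\pi(\ell)\in\ell$ on each line. The \emph{load} of a point $j$ is $y_j(\pi,w)=\sum_{\ell:\pi(\ell)=j}w_\ell$. Put
\[
R_\pi(w)=\sum_jy_j(\pi,w)^2+\sum_\ell w_\ell^{4/3},\qquad R(w)=\max_\pi R_\pi(w),
\]
\[
\varphi(x)=\max_{w\in\Sigma}\big\{\ip w{Bx}-R(w)\big\},\qquad f(x)=\varphi(x)+\frac1{2\tau}\ip\one x^2,\qquad v=150\cdot\one .
\]
\end{example}

Note that $\alpha=\tau^{-4}$ and that $0\le R\le2$ on $\Sigma$. The term $\varphi$ will violate the ESO in the direction $\one$. The quadratic term adds enough curvature in that direction for the relaxed ESO to hold. We begin with a property of optimal assignments.

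\begin{lemma}\label{lem:assign}
Let $w\in\Sigma$ and let $\pi$ attain $R(w)$. Then every point $i$ satisfies
\[
\sum_{\ell\ni i,\ \pi(\ell)\ne i}w_\ell^{2/3}\le8 .
\]
\end{lemma}

\begin{proof}
The lines in the sum meet only at $i$, so they are assigned to distinct points. Number them $\ell_1,\ell_2,\dots$ in order of decreasing load of $\pi(\ell_s)$. The loads sum to $1$, so the load of $\pi(\ell_s)$ is at most $1/s$.

Let $T_r=\sum_{s\ge r}w_{\ell_s}$. Reassigning all $\ell_s$ with $s\ge r$ to $i$ changes $R_\pi(w)$ by at least $T_r^2-2T_r/r$. This change cannot be positive, so $T_r\le2/r$. H\"older's inequality on the ranges $2^q\le s<2^{q+1}$ now gives
\[
\sum_sw_{\ell_s}^{2/3}\le\sum_{q\ge0}2^{q/3}\,(2^{1-q})^{2/3}=\frac{2^{2/3}}{1-2^{-1/3}}<8 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:phi}
The function $\varphi$ is convex and differentiable. Its gradient lies in $B^T\Sigma$ and is $18\tau$-Lipschitz. If $d$ is supported on a line, then for all $x$,
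\begin{equation}\label{eq:line}
\varphi(x+d)-\varphi(x)-\ip{\nabla\varphi(x)}d\le\tfrac{23}2\|d\|^2+\tfrac94\ip\one d^2 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $d\ne0$. Let $K=18\tau\|d\|^2$. If $d$ is supported on a line $\ell_0$, we also allow the choice $K=23\|d\|^2+\frac92\ip\one d^2$.

\emph{Step 1: a curvature bound.} Let $w\in\Sigma$ have positive entries and let $\pi$ attain $R(w)$. Put $\zeta_\ell=\sum_{i\in\ell\setminus\{\pi(\ell)\}}d_i$. For any vector $z=(z_\ell)$,
\[
\ip z{Bd}=\sum_jd_j\,y_j(\pi,z)+\sum_\ell z_\ell\zeta_\ell,\qquad
z^T\nabla^2R_\pi(w)z=2\sum_jy_j(\pi,z)^2+\frac49\sum_\ell w_\ell^{-2/3}z_\ell^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\ip z{Bd}^2\le\Big(\frac12\|d\|^2+\frac94\sum_\ell w_\ell^{2/3}\zeta_\ell^2\Big)\;z^T\nabla^2R_\pi(w)z .
\end{equation}
We claim that the bracket is at most $K$. In general $\zeta_\ell^2\le(\tau-1)\sum_{i\in\ell\setminus\{\pi(\ell)\}}d_i^2$. By Lemma~\ref{lem:assign} the bracket is then at most $(\frac12+18(\tau-1))\|d\|^2\le18\tau\|d\|^2$.

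Now let $d$ be supported on $\ell_0$. Any other line meets $\ell_0$ at most once, so for it $\zeta_\ell^2=\sum_{i\in\ell\setminus\{\pi(\ell)\}}d_i^2$. By Lemma~\ref{lem:assign} these lines contribute at most $8\|d\|^2$ to the sum. Also $\zeta_{\ell_0}^2\le2\ip\one d^2+2\|d\|^2$ and $w_{\ell_0}\le1$. So the bracket is at most $23\|d\|^2+\frac92\ip\one d^2$.

\emph{Step 2: the function $R(w)-\frac1{2K}\ip w{Bd}^2$ is convex on $\Sigma$.} Let $\psi(t)$ be its restriction to a segment of positive vectors in $\Sigma$. At any $t_0$, replace $R$ by $R_\pi$ for an assignment that is optimal there. This gives a smooth minorant of $\psi$ that agrees with $\psi$ at $t_0$. By \eqref{eq:CS}, its second derivative at $t_0$ is nonnegative.

Suppose that $\psi$ is not convex. Then for some $\epsilon>0$ and some affine function $l$, the function $\psi(t)+\epsilon t^2-l(t)$ has a local maximum at an interior point $t_0$. The same holds with $\psi$ replaced by its minorant at $t_0$. This is impossible, because the second derivative there is at least $2\epsilon$. Convexity extends to all of $\Sigma$ by continuity.

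\emph{Step 3: duality.} Let $w$ attain $\varphi(x)$ and let $w'\in\Sigma$. Put $s=\ip{w'-w}{Bd}$. By Step 2, the objective defining $\varphi(x)$ is $(s^2/K)$-strongly concave in $t$ along $w+t(w'-w)$, $0\le t\le1$. It is maximal at $t=0$, so $\ip{w'}{Bx}-R(w')\le\varphi(x)-s^2/(2K)$. Adding $\ip{w'}{Bd}=\ip{B^Tw}d+s$ and maximizing over $w'$ gives
\[
0\le\varphi(x+d)-\varphi(x)-\ip{B^Tw}d\le\max_s\Big\{s-\frac{s^2}{2K}\Big\}=\frac K2 .
\]
The first choice of $K$ shows that the convex function $\varphi$ is differentiable with $\nabla\varphi(x)=B^Tw$, and that its gradient is $18\tau$-Lipschitz. The second choice gives \eqref{eq:line}.
\end{proof}

\begin{lemma}\label{lem:cvx}
In Example~\ref{ex:cvx}, $v$ satisfies a relaxed ESO with $\lambda=3\alpha\tau$ and $\kappa=1$, and $\lambda\sigma\le\tau$. Every ESO parameter $u$ has $m(u)\le5/\tau$.
\end{lemma}

\begin{proof}
Fix $x,h$. Write $d=h_{[\hS]}$, $\eta=\ip\one d$ and $s=\ip\one h$. Two distinct points lie on exactly one line, so $Q_{ij}=\frac{\tau-1}{n-1}\le\alpha$ for all $i\ne j$. Hence
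\begin{equation}\label{eq:mom}
\Exp\|d\|^2=\alpha\|h\|^2,\qquad\Exp[\eta]=\alpha s,\qquad\Exp[\eta^2]\le\alpha\|h\|^2+\alpha^2s^2 .
\end{equation}
By Lemma~\ref{lem:phi}, $G:=G(x,d)=e+\frac\eta\tau\one$ with $\|e\|\le18\tau\|d\|$. We bound the three terms of \eqref{eq:RESO}, using $\lambda=3\tau^{-3}$, $n=\tau^5$ and $\tau\ge2$:
\begin{align*}
D(x,d)&\le\tfrac{23}2\|d\|^2+\big(\tfrac94+\tfrac1{2\tau}\big)\eta^2\le\tfrac{23}2\|d\|^2+\tfrac52\eta^2,\\
\tfrac\lambda2(\|G\|_v^*)^2&\le\tfrac\lambda{150}\big(324\tau^2\|d\|^2+\tau^3\eta^2\big)\le4\|d\|^2+\tfrac12\eta^2,\\
-\lambda\ip Gh&\le54\alpha\tau^2\|d\|\,\|h\|-3\alpha\eta s .
\end{align*}
Add these bounds and take expectations. We have $\Exp\|d\|\le\sqrt\alpha\,\|h\|=\tau^{-2}\|h\|$. By \eqref{eq:mom}, the left side of \eqref{eq:RESO} is at most
\[
\big(\tfrac{23}2+4+3+54\big)\alpha\|h\|^2+3\alpha^2s^2-3\alpha^2s^2\le75\alpha\|h\|^2=\tfrac\alpha2\|h\|_v^2 .
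\]
This proves the relaxed ESO. Moreover $\sigma\le\max\{1,(18\tau+\tau^4)/150\}$, which gives $\lambda\sigma\le\tau$.

Now let $u$ be an ESO parameter. Translations of $\mathbb F_\tau^5$ permute the coordinates transitively and preserve $\varphi$. So $\nabla\varphi(0)$ is a multiple of $\one$. It lies in $B^T\Sigma$, so its entries sum to $\tau$, and $\nabla f(0)=\nabla\varphi(0)=\alpha\one$. Also $f(0)\le0$ because $R\ge0$. Choosing $w$ concentrated on the line $\hS$ shows that $f(d)\ge\eta-2$. Therefore
\[
D(0,d)\ge(1-\alpha)\eta-2 .
\]
Take $h_i=(1-\alpha)/u_i$. Then $\Exp[\eta]=(1-\alpha)\tau\,m(u)$, and \eqref{eq:ESO} at $x=0$ yields
\[
(1-\alpha)^2\tau\,m(u)-2\le\tfrac12(1-\alpha)^2\tau\,m(u).
\]
Since $\alpha\le1/16$, we conclude that $m(u)\le4/((1-\alpha)^2\tau)\le5/\tau$.
\end{proof}

Taking $u=\beta v$ gives $\beta(v)\ge\tau/750$, which completes the proof of Theorem~\ref{thm:gap}.

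\subsection{Iteration complexity}

So far we have compared stepsizes. We now compare the convergence of the iterates on one fixed problem. For PCDM with parameter $u$ let
\[
\mathrm{err}_k(u)=\sup_{x^0\ne x^*}\frac{\Exp[F(x^k)-F^*]}{F(x^0)-F^*}.
\]

\begin{theorem}\label{thm:slow}
Let $\Psi(x)=\frac\delta2\|x\|^2$ with $0<\delta\le1$. In Example~\ref{ex:ls} put $(\nu,\Gamma)=(1,\sqrt\tau/2)$, and in Example~\ref{ex:cvx} put $(\nu,\Gamma)=(150,\tau/5)$. Then for all $k\ge0$:
\begin{itemize}
\item[(i)] the parameter $v=\nu\one$ satisfies $\mathrm{err}_k(v)\le\big(\frac{2\nu}\delta+6\tau\big)\big(1-\frac{\alpha\delta}{3\nu}\big)^k$;
\item[(ii)] if $2u$ is an ESO parameter, in particular if $u$ is one, then $\mathrm{err}_k(u)\ge\big(1-\frac{2\alpha\delta}\Gamma\big)^{2k}$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{thm:rate}(ii) with $\mu_f=0$ and $\mu_\Psi=\delta/\nu\le1$. By Lemmas~\ref{lem:ls} and~\ref{lem:cvx}, both examples have $c\le3$ and $\lambda\sigma\le\tau$. Hence $\gamma\ge\delta/(3\nu)$ and $cW(x^0)\le6\tau(F(x^0)-F^*)$. Strong convexity gives $\|x^0-x^*\|_v^2\le\frac{2\nu}\delta(F(x^0)-F^*)$, and (i) follows.

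For (ii), note that in both examples $f$ is the sum of a quadratic $\frac12x^THx$ and a function with bounded gradient. In both there is a vector $z\in\{-1,1\}^n$ with $Hz=0$. In Example~\ref{ex:ls}, let $z$ be $1$ on half of the lines of an unused direction and $-1$ on the other half. In Example~\ref{ex:cvx}, any sign vector with $\ip\one z=0$ works.

Put $Z=H+\delta I$ and $\Lambda=\Diag(1/(u_i+\delta))$, so that $h(x)=-\Lambda\nabla F(x)$. Start at $x^0=tz$ and let $t\to\infty$. For each value of $(S_0,\dots,S_{k-1})$,
\[
\frac{x^k}t\to y^k,\qquad\frac{F(x^k)-F^*}{t^2}\to\frac12\|Z^{1/2}y^k\|^2,\qquad\text{where }y^0=z,\quad y^{j+1}=y^j-(\Lambda Zy^j)_{[S_j]} .
\]
Let $A=Z^{1/2}\Lambda Z^{1/2}$. Then $Z^{1/2}z=\sqrt\delta\,z$ and $\Exp[Z^{1/2}y^k]=\sqrt\delta\,(I-\alpha A)^kz$. Apply Jensen's inequality, first to the expectation and then to the spectral decomposition of $A$:
\[
\mathrm{err}_k(u)\ge\frac{z^T(I-\alpha A)^{2k}z}n\ge\Big(1-\alpha\frac{z^TAz}n\Big)^{2k}.
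\]
Finally, $z^TAz/n=\delta\tr(\Lambda)/n\le\delta\,m(u)=2\delta\,m(2u)\le2\delta/\Gamma$ by Lemmas~\ref{lem:ls} and~\ref{lem:cvx}. Since $2\alpha\delta/\Gamma\le1/2$ in both examples, (ii) follows.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison of the convergence rate results}

For $\lambda=0$ and $\kappa=1$ we have $c=1$ and $W=F-F^*$. Theorem~\ref{thm:rate} then gives the two bounds of \cite[Theorem 3]{TTR}, for scalar blocks, with the same constants. The case $\lambda=0$, $\kappa<1$ covers the stepsizes of \cite{SV} for uniform samplings.

By Remark~\ref{rem:mono}, no argument that keeps $F$ monotone in expectation for all regularizers can reach a gap above $2$. This is why we work with $W$. The price is that $W(x^0)$ replaces $F(x^0)-F^*$. In Examples~\ref{ex:ls} and~\ref{ex:cvx} it is larger by a factor of at most $1+\sqrt\tau$ and $1+\tau$, respectively. Under strong convexity this factor enters the iteration count only through a logarithm.

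\subsection{Comparison of the iteration complexity results}

Consider a relative accuracy $\epsilon\to0$ in Theorem~\ref{thm:slow}. Our parameter needs at most $(1+o(1))\frac{3\nu}{\alpha\delta}\log\frac1\epsilon$ iterations. Every parameter allowed by \cite{TTR} or \cite{SV}, with equal entries or not, needs at least $\frac\Gamma{8\alpha\delta}\log\frac1\epsilon$. In Example~\ref{ex:cvx} these counts are
\[
O\Big(\frac n{\tau\delta}\log\frac1\epsilon\Big)\qquad\text{and}\qquad\Omega\Big(\frac n\delta\log\frac1\epsilon\Big).
\]
On this problem, ESO stepsizes lose the whole benefit of $\tau$ processors, up to a constant.

\subsection{Scope of the results}

The large gaps arise when the sampling is held fixed. Suppose that $v$ is stable for some uniform sampling with $\Exp[|\hS|]=\tau$, an integer. Then \eqref{eq:top} and Jensen's inequality give $\lambda_{\max}(H)\le2/\alpha$, which is \eqref{eq:glob} for the $\tau$-nice sampling. The proof of Theorem~\ref{thm:gap}(i) then shows that $4v$ is an ESO parameter for the $\tau$-nice sampling. So no uniform sampling of the same mean size permits stable steps more than four times as long as $\tau$-nice ESO steps.

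Our upper bounds concern fixed stepsizes and guarantees in expectation that hold for every regularizer, as in \cite{TTR}. They do not restrict almost sure convergence, or convergence for one particular $\Psi$. We have not determined the best constants in Theorem~\ref{thm:gap}(ii) and (iii), nor the smallest dimensions in which those gaps occur.

\end{document}
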